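# On the Horizon of Identification in Time-Varying Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a longitudinal study, the same causal graph repeats at every time step while the coefficients may change. Later observations can identify earlier effects, so algorithms for finite graphs do not tell us when to stop observing. We answer this question for the two standard notions of identification in linear structural causal models, and the answers are opposite. For rational identifiability with $w$ variables per step, $O(w^5\log w)$ steps after the effect always suffice. This gives a sound and complete polynomial-space algorithm for the infinite graph. For generic identifiability, no computable number of steps suffices, and the problem is undecidable. It is even undecidable whether the entire process determines an effect with probability one or with probability zero. As an unconditional consequence, no criterion in monadic second-order logic characterizes the generically identifiable edges of ordinary finite graphs.

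## 1 Introduction

Many causal questions in economics, epidemiology and psychology are studied with panel data. A population is followed over time, and the same variables are recorded at each step. Before starting such a study, one wants to know whether the effect of interest can be recovered and how many steps this takes.

We consider linear structural causal models (SCMs). Each variable satisfies $X_v=\sum_p\lambda_{pv}X_p+\varepsilon_v$, where the errors are centered Gaussian with covariance matrix $\Omega=(\omega_{uv})$. A mixed graph specifies the entries that may be nonzero: $p\to v$ for $\lambda_{pv}$, and $u\leftrightarrow v$ for $\omega_{uv}$. We observe
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.\tag{1}$$
A coefficient is *generically identifiable* if $\Sigma$ determines it for almost all parameters. It is *rationally identifiable* if it is a rational function of $\Sigma$.

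For panel data the graph is periodic in time, and every step has its own parameters. For example, suppose that $X_t\to Y_t$, $X_t\leftrightarrow Y_t$ and $X_t\leftrightarrow X_{t+1}$ for all $t$. The first step alone does not identify the effect of $X_1$ on $Y_1$. After the second step, this effect equals $\operatorname{Cov}(X_2,Y_1)/\operatorname{Cov}(X_2,X_1)$. We call the number of further steps needed to identify an effect its *horizon*.

**Previous Work.** For finite graphs, the half-trek criterion [5] and its successors, such as [12], are efficient sufficient conditions. Gröbner bases decide rational identifiability [6], and formulas of bounded degree can be found in quasi-polynomial time [8]. Our starting point is the paper of Dörfler, van der Zander, Bläser and Liśkiewicz [3]. They decide generic identifiability in polynomial space, and they prove that identifiability at a given numerical $\Sigma$ is $\forall\mathbb R$-hard. Running their algorithm on longer and longer segments confirms that an effect is identifiable, but cannot refute it. Generic and rational identifiability are often treated alike, and Weihs et al. [19] report that they agree in all examples known to them.

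For particular panel models with time-varying coefficients, the required number of steps is classical [9]. Graphical results for linear time series assume constant or periodically repeating coefficients [7, 15, 16]. Closest to our question is the work of Jahn, Karnik and Schulman [10] on periodic graphs with time-varying *nonparametric* mechanisms. There, steps after the outcome are irrelevant, and they show that an exponentially long look-back decides identifiability. We know of no earlier general bound or undecidability result for linear models with freely varying coefficients.

**Our Contribution.** Let $w$ be the number of variables per step.

- It is undecidable whether a given direct effect is generically identifiable from some number of steps. The horizon has no computable bound in $w$ (Theorem 6).
- This is not caused by rare parameter values. For random parameters, no algorithm separates the effects that the entire process determines almost surely from those that it determines almost never (Theorem 7).
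- For rational identifiability, the horizon is $O(w^5\log w)$ in every periodic graph. If the beginning of the process is not observed, the same bound holds for the look-back. The bounds also cover total effects and identification up to finitely many values (Theorem 10).
- Rational identifiability in the infinite graph is therefore decidable in $\forall\mathbb R\subseteq\mathsf{PSPACE}$ (Theorem 14).
- No formula of monadic second-order logic defines generic edge identifiability on finite acyclic graphs (Corollary 15).

## 2 Preliminaries

### 2.1 Fibers and Identifiability

All mixed graphs are acyclic. A *source* is a node without parents. A set of nodes is *ancestral* if it contains the parents of its members. Every node counts as its own ancestor and descendant. Two distinct nodes form a *missing pair* if no bidirected edge joins them.

A parameter $\theta=(\Lambda,\Omega)$, with $\Omega$ positive definite, is *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Its *fiber* is the set of all $\Lambda'$ that give the same $\Sigma$ together with some admissible $\Omega'$. For any $\Lambda'$ supported on the directed edges, put $\delta=\Lambda'-\Lambda$ and
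$$\varepsilon'_v=X_v-\sum_p\lambda'_{pv}X_p=\varepsilon_v-\sum_p\delta_{pv}X_p .$$
Equation (1) forces $\Omega'$ to be the covariance matrix of $\varepsilon'$, which is positive definite. This gives the following known description.

**Lemma 1** ([4, 5]). *$\Lambda'$ lies in the fiber iff $\operatorname{Cov}(\varepsilon'_u,\varepsilon'_v)=0$ for every missing pair $\{u,v\}$, that is,*
$$\sum_p\delta_{pu}\operatorname{Cov}(X_p,\varepsilon_v)+\sum_q\delta_{qv}\operatorname{Cov}(X_q,\varepsilon_u)=\sum_{p,q}\delta_{pu}\delta_{qv}\sigma_{pq}.\tag{2}$$

**Observation 2.** *Let $W$ be ancestral, and let $v\notin W$ have no bidirected edge to $W$. Then $\operatorname{Cov}(X_u,\varepsilon_v)=0$ for $u\in W$. The equations of the pairs $\{u,v\}$, $u\in W$, are together equivalent to $\sum_p\delta_{pv}\sigma_{pu}=0$ for all $u\in W$.*

Indeed, $(X_u)_{u\in W}$, $(\varepsilon_u)_{u\in W}$ and $(\varepsilon'_u)_{u\in W}$ span the same space.

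A coefficient is *determined at $\theta$* if it is constant on the fiber of $\theta$. As in [3], it is *generically identifiable* if it is determined outside a proper algebraic set. The set of parameters at which it is not determined is semialgebraic over $\mathbb Q$. Such a set either has interior points or lies in a hypersurface defined over $\mathbb Q$. So a coefficient is generically identifiable iff it is determined at every generic $\theta$.

### 2.2 Periodic Graphs

A *periodic graph* $G$ of width $w$ has the nodes $(i,t)$ with $1\le i\le w$ and $t\ge1$, cf. [10]. Its edges lie within a step or between consecutive steps, and they repeat identically at all times. No directed edge points backward in time. Longer lags can be handled by merging steps. As an input, $G$ is given by its first two steps.

Let $G_T$ be the subgraph on the first $T$ steps, and let $G_\infty=G$. A parameter of $G$ is a compatible family of parameters of all $G_T$. Since each $G_T$ is ancestral, Lemma 1 also holds for $G$. We write $\lambda_{e,s}$ for the coefficient of the copy of an edge $e$ whose head lies in step $s$. It is *eventually* generically (rationally) identifiable if it is generically (rationally) identifiable in $G_T$ for some finite $T$.

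We partition $\Lambda,\Omega,\Sigma$ into $w\times w$ blocks indexed by time. The free entries of $\Lambda_{t,t},\Lambda_{t-1,t},\Omega_{t,t},\Omega_{t-1,t}$ form the tuple $\theta_t$. Treating them as indeterminates, we put
$$L=\mathbb Q(\theta_1,\theta_2,\dots),\qquad K_{[a,b]}=\mathbb Q(\Sigma_{t',t}: a\le t'\le t\le b)\subseteq L .$$
Thus $h\in L$ is rationally identifiable from the steps $a,\dots,b$ iff $h\in K_{[a,b]}$. It is *finitely identifiable* from these steps if it is algebraic over $K_{[a,b]}$.

### 2.3 Field Extensions and the Theory of the Reals

For tuples or subfields $A,B,C$ of a field of characteristic zero, write $A\perp_C B$ if every finite tuple from $A$ has the same transcendence degree over $\mathbb Q(C,B)$ as over $\mathbb Q(C)$. We use four standard facts [13, Ch. VIII, §§1–4]. In (F2)–(F4), $F$ and $P$ are fields containing a field $k$.

- **(F1)** The relation $\perp_C$ is symmetric. Moreover, $A\perp_C(B,B')$ iff $A\perp_CB$ and $A\perp_{C,B}B'$.
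- **(F2)** If $k$ is algebraically closed in $F$ and $F\perp_kP$, then $F$ and $P$ are linearly disjoint over $k$, and $P$ is algebraically closed in $FP$.
- **(F3)** If $F$ and $P$ are linearly disjoint over $k$ and $k\subseteq k'\subseteq F$, then $F$ and $Pk'$ are linearly disjoint over $k'$.
- **(F4)** If $F$ and $P$ are linearly disjoint over $k$ and $h\in P$ is algebraic over $F$, then the minimal polynomial of $h$ over $F$ has coefficients in $k$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. Their complements form $\forall\mathbb R$. Both classes lie in $\mathsf{PSPACE}$ [17].

## 3 Computing with signs

We first study a problem without graphs. Let $f$ be a finite list of integer polynomials in two groups of $n$ variables, and let $2\le T\le\infty$. Let $x=(x_t)$ be a sequence of length $T$ in $\mathbb R^n$ that is *generic*, meaning that its coordinates are algebraically independent. An *alternative* to $x$ is a real sequence $x'$ with
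$$f(x'_{t-1},x'_t)=f(x_{t-1},x_t)\qquad(2\le t\le T).\tag{3}$$

Each $x_t$ will consist of a vector $c_t\in\mathbb R^4$, two numbers $a_t,b_t$, and auxiliary coordinates. Put $\alpha_t=a'_t/a_t$ and $\beta_t=b'_t/b_t$. A *rule* has the form "if $\varphi(c_{t-1},c_t)$, then $\pi=1$". Here $\varphi$ is a Boolean combination of strict polynomial inequalities with rational coefficients, and $\pi$ is a product of some of $\alpha_{t-1},\alpha_t,\beta_{t-1},\beta_t$.

**Lemma 3.** *Given finitely many rules, one can compute $f$ such that the following holds for all generic $x$. The sequences $(\alpha_t,\beta_t)$ arising from alternatives are exactly the $\pm1$-valued sequences that obey the rules for $2\le t\le T$.*

*Proof.* Put the coordinates of $c_{t-1},c_t$ and the squares of $a_{t-1},a_t,b_{t-1},b_t$ into $f$. This says that $c'_t=c_t$ and $\alpha_t,\beta_t\in\{\pm1\}$ for all $t$.

No nonzero rational polynomial vanishes at a generic point. Passing to disjunctive normal form and splitting rules, we may therefore assume that each $\varphi$ is $p_1>0\wedge\dots\wedge p_k>0$, with $k\ge0$ and nonzero integer polynomials $p_i$. Let $g$ be the product of the variables among $a_{t-1},a_t,b_{t-1},b_t$ that correspond to $\pi$. Add new coordinates $u_0,\dots,u_k$ to $x_t$, and add to $f$ the polynomial
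$$g\cdot Q(u),\qquad Q(u)=u_0^2+p_1u_1^2+\dots+p_ku_k^2 .$$
Its equation reads $\pi\,Q(u')=Q(u)$, and $u'$ occurs in no other equation. If all $p_i$ are positive, then $Q$ is positive definite, and there is a solution iff $\pi=1$. Otherwise $Q$ is indefinite and takes every real value, so there is a solution for both signs. ∎

Consider a two-counter machine $\mathcal M$ with states $1,\dots,k$. It starts in state $1$ with empty counters and halts in state $k$. Whether it halts is a $\Sigma^0_1$-complete problem [14]. We write configurations as vectors in $\mathbb Z^3$, with the state first. An instruction adds a vector $\Delta\in\mathbb Z^3$ that depends only on the state and on which counters are zero.

A generic sequence cannot contain an exact run, so we allow errors. Write $c=(\gamma,\eta)$, where $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ approximates a configuration and $\eta$ is the remaining error budget. We use three conditions.

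- $\mathrm{Init}(c)$ says that $\eta>0$ and $\|\gamma-(1,0,0)\|_\infty+\eta<1/4$.
- $\mathrm{Halt}(c)$ says that $|\gamma_0-k|<1/4$.
- $\mathrm{Step}(c,\tilde c)$ says that $|\gamma_0-i|<1/4$ for a state $i\ne k$, that $\tilde\eta>0$, and that $\|\tilde\gamma-\gamma-\Delta\|_\infty<\eta-\tilde\eta$. Here $\Delta$ is the vector for state $i$, with counter $j$ regarded as zero iff $\gamma_j<1/2$.

Call $c_s,\dots,c_{s+m}$ an *approximate run* if $\mathrm{Init}(c_s)$ holds and all consecutive pairs satisfy $\mathrm{Step}$.

**Lemma 4.** *If $c_s,\dots,c_{s+m}$ is an approximate run, then $\mathcal M$ executes at least $m$ instructions, and $\mathrm{Halt}(c_{s+m})$ holds iff it halts after exactly $m$. Conversely, if $\mathcal M$ executes at least $m$ instructions, then the approximate runs of this length contain a nonempty open set.*

*Proof.* By induction and the triangle inequality, the distance of $\gamma$ from the true configuration plus $\eta$ stays below $1/4$. So states and zero tests are read correctly. For the converse, take the exact run with $\eta=2^{-j-3}$ after $j$ instructions. All sufficiently close sequences are approximate runs. ∎

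**Lemma 5.** *From $\mathcal M$ one can compute lists $f^{\mathrm I}$ and $f^{\mathrm{II}}$ with the following properties for generic $x$.*

1. *For $f^{\mathrm I}$ and $s<T<\infty$, some alternative has $b'_s\neq b_s$ iff $c_s,\dots,c_T$ is an approximate run.*
2. *For $f^{\mathrm{II}}$ and $T=\infty$, some alternative has $b'_1\ne b_1$ iff the sequence $c_2,c_3,\dots$ contains no approximate run whose last element satisfies $\mathrm{Halt}$.*

*Proof.* Split the time axis into maximal intervals in which all consecutive pairs satisfy $\mathrm{Step}$. For $f^{\mathrm I}$, apply Lemma 3 to these rules:

- If $\mathrm{Step}(c_{t-1},c_t)$, then $\alpha_{t-1}=\alpha_t$. Otherwise $\alpha_{t-1}=1$.
- If $\mathrm{Init}(c_t)$, then $\beta_t=\alpha_t$. Otherwise $\beta_t=1$.

The first line says that $\alpha$ is constant on the last interval and equals $1$ elsewhere. So $\beta_s=-1$ is possible iff $s$ lies in the last interval and $\mathrm{Init}(c_s)$ holds.

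For $f^{\mathrm{II}}$, use these rules:

- Always $\beta_{t-1}=\beta_t$.
- If $\mathrm{Step}(c_{t-1},c_t)$, then $\alpha_{t-1}=\alpha_t$.
- If $\mathrm{Init}(c_t)$, then $\alpha_t=\beta_t$.
- If $\mathrm{Halt}(c_t)$, then $\alpha_t=1$.

Now $\beta$ is constant, and $\alpha$ is constant on each interval. So $\beta=-1$ is possible iff no interval contains, at times $\ge 2$, both an $\mathrm{Init}$ position and a $\mathrm{Halt}$ position. A $\mathrm{Halt}$ position is always the last one of its interval, which proves the claim. ∎

## 4 Undecidability of Generic Identifiability

We now prove the two negative results.

**Theorem 6.** *From a two-counter machine $\mathcal M$ one can compute a periodic graph $G$ and an edge $e$ with the following property. For all $1\le s<T<\infty$, the coefficient $\lambda_{e,s}$ is generically identifiable in $G_T$ iff $\mathcal M$ halts after fewer than $T-s$ instructions.*

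*Hence eventual generic identifiability is $\Sigma_1^0$-complete, and no computable function of $w$ bounds the finite horizons.*

For the second result, draw all parameters independently. Coefficients and error covariances are uniform in $(-1,1)$, and error variances are uniform in $(3w,3w+1)$. Then $\Omega$ is positive definite by diagonal dominance.

**Theorem 7.** *From $\mathcal M$ one can compute a periodic graph $G$ and an edge $e$ with the following property. In $G_\infty$, the coefficient $\lambda_{e,1}$ is determined with probability $1$ if $\mathcal M$ halts, and with probability $0$ otherwise.*

We have to realize system (3) as a fiber. The reduction in [3] encodes equations by choosing the entries of $\Sigma$. Here the parameters are generic, so only the graph can be chosen. We start from a variant of the multiplication gadget of [3], let it produce unwanted generic coefficients, and cancel them with a second layer of nodes.

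A *block* has the nodes $0,1,\dots,n,r$, the edges $i\to r$ for $1\le i\le n$, and all bidirected edges. It stores the values
$$x_i=\lambda_{ir}\frac{\sigma_{0i}}{\sigma_{0r}},\qquad x'_i=\lambda'_{ir}\frac{\sigma_{0i}}{\sigma_{0r}}.\tag{4}$$
Blocks will be ancestral, so $x_i=\lambda_{ir}\omega_{0i}/(\omega_{0r}+\sum_j\lambda_{jr}\omega_{0j})$. Every $x\in\mathbb R^n$ is attained with arbitrarily small parameters: take $\lambda_{ir}=\epsilon x_i$, $\omega_{0i}=\epsilon$ and $\omega_{0r}=\epsilon^2(1-\sum_jx_j)$. In particular, generic parameters on disjoint blocks give a generic sequence of values.

**Lemma 8.** *From $f$ one can compute an acyclic mixed graph $H$ on a disjoint union $A\cup\tilde A\cup C\cup J$ with the following properties.*

- *(a) $A$ and $\tilde A$ are ancestral blocks. The set $J$ is ancestral and contains no missing pair. No edge joins two different sets among $A,\tilde A,J$.*
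- *(b) For generic parameters of $H$, the values $(x',\tilde x')$ that the two blocks take on the fiber are exactly the real solutions of $f(x',\tilde x')=f(x,\tilde x)$.*
- *(c) For generic parameters of the subgraph induced on $\tilde A\cup C$, the value $\tilde x'$ ranges over all of $\mathbb R^n$ on the fiber.*

*Proof.* In this proof, $x$ denotes the values of both blocks together.

*Step 1: monomials.* We may assume $\deg f\ge1$. For each monomial $\mu$ with $1\le\deg\mu\le\deg f$, fix a factorization $\mu=x_i\nu$, and let $r$ denote the child of the block node $i$. Add one node $R$. For each $\mu$, add sources $p_\mu,p^*_\mu$ and a node $j_\mu$, with the edges
$$p_\mu\to R,\quad p^*_\mu\to j_\mu,\qquad p^*_\mu\leftrightarrow r,\quad p^*_\mu\leftrightarrow j_\mu,\quad j_\mu\leftrightarrow i,\quad j_\mu\leftrightarrow p_\mu .$$
If $\nu\ne1$, also add $p^*_\mu\leftrightarrow p_\nu$ and $j_\mu\leftrightarrow p_\nu$. Join $R$ by bidirected edges to all nodes except the $j_\mu$. Call the resulting node set $V_1$.

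All parents are sources. So (2) is trivial unless a parent of one node of the pair equals, or has a bidirected edge to, the other node or one of its parents. We go through the three kinds of parents.

- A block parent $i$ has bidirected edges only within its block, to $R$, and to those $j_\mu$ whose factorization uses $i$.
- The parent $p^*_\mu$ has bidirected edges only to $r,j_\mu,p_\nu,R$.
- The parents $p_\mu$ belong to $R$, whose only missing pairs are the $\{R,j_\mu\}$.

Thus only the pairs $\{r,j_\mu\}$ and $\{R,j_\mu\}$ remain. With $j=j_\mu$, $p^*=p^*_\mu$ and $\lambda'_\mu=\lambda'_{p_\mu R}$, their equations are
$$\sigma_{rj}-\sigma_{ij}\lambda'_{ir}-\sigma_{rp^*}\lambda'_{p^*j}=0,\tag{5}$$
$$\sigma_{Rj}-\sigma_{p_\mu j}\lambda'_\mu-\sigma_{Rp^*}\lambda'_{p^*j}-\sigma_{p_\nu j}\lambda'_\nu+\sigma_{p_\nu p^*}\lambda'_\nu\lambda'_{p^*j}=0.\tag{6}$$
The last two terms of (6) are absent if $\nu=1$. Each of $\sigma_{ij},\sigma_{rp^*},\sigma_{p_\mu j},\sigma_{Rp^*},\sigma_{p_\nu p^*}$ belongs to a bidirected edge and is therefore nonzero.

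So $x'$ is unconstrained and determines the other coefficients. By (5), $\lambda'_{p^*j}$ is a nonconstant affine function of $x'_i$. By (6) and induction on the degree,
$$\lambda'_\mu=(\text{nonzero constant})\cdot\mu(x')+(\text{terms of lower degree in }x').\tag{7}$$

*Step 2: linearization.* Let $\ell=|V_1|$. Add sources $o_0,\dots,o_\ell$, called *ports*, with bidirected edges to each other and to all of $V_1$. This creates no missing pair. Call the new node set $V_2$. For $u,v\in V_2$ put
$$\kappa_v=\sigma_{o_0v}\neq0,\qquad\bar\sigma_{uv}=\frac{\sigma_{uv}\,\sigma_{o_0o_0}}{\kappa_u\kappa_v},\qquad\bar\lambda'_{uv}=\lambda'_{uv}\frac{\kappa_u}{\kappa_v}.$$
Then $\bar\sigma_{o_0v}=1$ for all $v$. Equations (4)–(6) remain true with bars on all $\sigma$ and $\lambda'$.

We invert the barred version of the triangular system (7). This writes every component of $f(x')$ as an affine function of the $\bar\lambda'_\mu$. Its coefficients are computable rational functions of $\bar\Sigma=(\bar\sigma_{uv})_{u,v\in V_1}$. The denominators are products of entries that we know to be nonzero, namely the five kinds above and those in (4). The same identity holds for the true coefficients. Subtracting it and clearing denominators, we obtain integer polynomials $P_{k\mu}$ such that, given (5) and (6),
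$$f(x')=f(x)\iff\sum_\mu P_{k\mu}(\bar\Sigma)\,\kappa_{p_\mu}\delta_{p_\mu R}=0\quad\text{for all }k.\tag{8}$$

*Step 3: a linear network.* A *network* consists of wires and gates. A wire $z$ has a *type* $v(z)\in V_2$ and carries a real value $\xi_z$. A gate $g$ has an ancestral set $W_g\subseteq V_2$ and a set $Z_g$ of wires. The types of these wires must be distinct, and none may be an ancestor of another. The gate imposes
$$\sum_{z\in Z_g}\bar\sigma_{u,v(z)}\,\xi_z=0\qquad(u\in W_g).\tag{9}$$
A wire may belong to any number of gates. We use three kinds of gates. Each has at most one wire whose type is not a port, so the condition on ancestors holds.

- With $W_g=\{o_0\}$, the values on the wires sum to zero. One wire gives a test for zero, two give negation, and three give addition up to sign. Negating twice, through a suitable port type, copies a value to a new wire of any type.
- With $W_g=\{o_i\}$ and wires of types $u\in V_1$ and $o_0$, the gate multiplies a value by $-\bar\sigma_{uo_i}$.
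- With $W_g=V_1$, let a wire of type $v\in V_1$ carry $\xi$, and let new wires of types $o_1,\dots,o_\ell$ carry $\xi_1,\dots,\xi_\ell$. The gate says that $\sum_i\bar\sigma_{uo_i}\xi_i=-\bar\sigma_{uv}\xi$ for all $u\in V_1$.

In the third gate, the matrix $(\bar\sigma_{uo_i})$ is invertible. Indeed, up to scaling of rows and columns, it is $(I-\Lambda_{V_1})^{-T}$ times the generic square matrix $(\omega_{uo_i})$. So every $\xi$ gives unique values $\xi_i$. From these, the first two kinds of gates compute $-\sum_i\bar\sigma_{uo_i}\xi_i=\bar\sigma_{uv}\xi$.

We can thus add and negate values, and multiply them by any entry of $\bar\Sigma$, without constraining the inputs. Using these operations and final tests for zero, we build a network with input wires $z_\mu$ of type $p_\mu$. Its input values extend to a solution iff
$$\sum_\mu P_{k\mu}(\bar\Sigma)\,\xi_{z_\mu}=0\quad\text{for all }k.\tag{10}$$
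We add one more gate $g_0$, whose wires are all the $z_\mu$ and for which $W_{g_0}=\emptyset$.

*Step 4: the network as a graph.* Add two sources $q$ and $q^*$. Each wire $z$ becomes a node with parent $q$. Each gate $g$ becomes a node with the parents $v(z)$, $z\in Z_g$. For each $\mu$, add a node $k_\mu$ with parent $q^*$. Every pair that contains one of these new nodes gets a bidirected edge, except for the following pairs:

1. $q$ with $V_2$, and $q^*$ with $V_2\setminus\{R\}$;
2. $z$ with the non-descendants of $v(z)$ in $V_2$, and $k_\mu$ with $V_2\setminus\{p_\mu,R\}$;
3. $g$ with the wires in $Z_g$;
4. $g$ with $W_g$;
5. $k_\mu$ with $R$ and with $g_0$.

This is the graph $H$. Let $J$ consist of $q^*$ and the $k_\mu$, and let $C$ consist of all other nodes outside the blocks. Property (a) is immediate. Since $V_2$ is ancestral, its missing pairs still give exactly (5) and (6).

The subsets of $V_2$ in items 1 and 2 are ancestral. By Observation 2, $X_q$ is uncorrelated with $V_2$, and $X_{q^*}$ is uncorrelated with $V_2\setminus\{R\}$. By the same observation, the equations of items 1 and 2 are then trivial.

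In item 3, the parents of $g$ other than $v(z)$ are non-descendants of $v(z)$, so they are uncorrelated with $\varepsilon_z$. The same holds for the parents of $v(z)$, which gives $\operatorname{Cov}(X_{v(z)},\varepsilon_z)=\omega_{v(z)z}$. Hence (2) becomes
$$\delta_{v(z)g}\,\omega_{v(z)z}+\delta_{qz}\,\omega_{qg}=0.$$
With $\xi_z=-\kappa_{v(z)}\delta_{qz}/\omega_{v(z)z}$, this says that $\kappa_{v(z)}\delta_{v(z)g}=\omega_{qg}\xi_z$. So the coefficients entering gate nodes are determined by the wire values. By Observation 2, item 4 is then exactly (9).

In the same way, item 5 gives $\delta_{p_\mu v}\,\omega_{p_\mu k_\mu}+\delta_{q^*k_\mu}\,\omega_{q^*v}=0$ for $v\in\{R,g_0\}$. Eliminating $\delta_{q^*k_\mu}$ leaves
$$\xi_{z_\mu}=\frac{\omega_{q^*g_0}}{\omega_{qg_0}\,\omega_{q^*R}}\;\kappa_{p_\mu}\delta_{p_\mu R}.$$
The factor is nonzero and does not depend on $\mu$. So (10) is equivalent to (8), which proves (b).

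For (c), delete $A\cup J$. Within $V_2\setminus A$, the equations are (6), together with (5) for $i\in\tilde A$. They can be solved for every $\tilde x'$ as in Step 1. Put $\delta=0$ on all edges into wire and gate nodes. The remaining equations of items 1, 2 and 4 hold by Observation 2, and those of item 3 hold by (2). The pairs of item 5 no longer exist. ∎

**Lemma 9.** *From $f$ one can compute a periodic graph $G$ with one ancestral block $A_t$ in each step, such that the following holds for $2\le T\le\infty$ and generic parameters. The sequences $(x'_t)$ that the blocks take on the fiber in $G_T$ are exactly the alternatives to $(x_t)$.*

*Proof.* Step $t$ consists of copies $A_t$, $C_t$ and $J_{t+1}$ of a block, of $C$ and of $J$. For $t\ge2$, the set $H_t=A_{t-1}\cup A_t\cup C_t\cup J_t$ carries a copy of $H$. The set $H_1=A_1\cup C_1$ carries the subgraph in (c). We also add all bidirected edges between $C_t$ and $C_{t+1}$. By (a), this graph is periodic and acyclic, and each $H_t$ is ancestral.

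Give the nodes of $A_t$ the label $\{2t\}$, those of $J_t$ the label $\{2t-1\}$, and those of $C_t$ the label $\{2t-2,2t-1,2t\}$. The label of a parent is contained in the label of its child. Bidirected edges only join nodes with intersecting labels. Since $\varepsilon'_v$ is a combination of the errors of ancestors of $v$, a pair with disjoint labels has a trivial equation.

Every missing pair of $G_T$ with intersecting labels lies in some $H_t$ with $t\le T$. So $\Lambda'$ lies in the fiber iff its restriction to each of these $H_t$ does. Different $H_t$ share only the directed edges of the blocks. The claim follows from (b) and (c). ∎

*Proof of Theorem 6.* Apply Lemma 9 to $f^{\mathrm I}$, and let $e$ be the block edge that stores $b_t$. By (4) and Lemma 5, $\lambda_{e,s}$ fails to be determined at a generic parameter of $G_T$ iff $c_s,\dots,c_T$ is an approximate run.

If $\mathcal M$ halts after fewer than $T-s$ instructions, this never happens, by Lemma 4. Otherwise the approximate runs contain a nonempty open set. Its preimage is a nonempty open set of parameters, because blocks attain all values. This preimage contains a generic parameter.

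Thus the halting problem reduces to eventual generic identifiability. For each finite $T$, generic identifiability in $G_T$ is decidable [3]. So the problem lies in $\Sigma_1^0$, and a computable bound on the horizon would make it decidable. ∎

*Proof of Theorem 7.* Use $f^{\mathrm{II}}$ in the same way. Almost surely the parameters are generic. If $\mathcal M$ does not halt, then no approximate run ends in $\mathrm{Halt}$. By Lemma 5, $\lambda_{e,1}$ is then not determined at any generic parameter.

Now let $\mathcal M$ halt after $m$ instructions. Blocks attain all values with parameters in $(-1,1)$. By Lemma 4, $c_s,\dots,c_{s+m}$ is therefore an approximate run ending in $\mathrm{Halt}$ with a positive probability that does not depend on $s$. These events are independent for disjoint intervals, so almost surely one with $s\ge2$ occurs. Then $\lambda_{e,1}$ is determined, by Lemma 5. ∎

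In these graphs, directed paths have at most two edges, and observations two or more steps apart are independent. So the undecidability does not rely on long-range dependence.

## 5 Upper Bound on the Horizon of Rational Identifiability

Lemma 3 removes alternatives by making them non-real. Rational identifiability also takes complex solutions into account, and it behaves very differently.

**Theorem 10.** *There is an explicit $N=O(w^5\log w)$ such that the following holds for every periodic graph of width $w$. Let $a\le s\le s'\le b$, and let $h\in\mathbb Q(\theta_s,\dots,\theta_{s'})$ be algebraic over $K_{[a,b]}$. Put $a'=\max(a,s-N)$ and $b'=\min(b,s'+N)$.*

1. *The minimal polynomial of $h$ over $K_{[a,b]}$ has coefficients in $K_{[a,b']}$.*
2. *If $a>N$, then it has coefficients in $K_{[a',b']}$.*

*In particular, if $h\in K_{[a,b]}$, then $h$ lies in the respective smaller field.*

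The theorem applies to direct effects and to total effects of a variable in step $s$ on a variable in step $s'$. It places no restriction on the length of directed paths.

We begin with a general lemma. Its dimension argument is of a kind familiar from polynomial systems theory [18]. Its treatment of finite extensions is inspired by the limit degree and the core in difference algebra [2].

**Lemma 11.** *Let $z_0,y_1,z_1,\dots,y_T,z_T$ be finite tuples in a field of characteristic zero, and let $F_j=\mathbb Q(y_1,\dots,y_j)$. Let $d,E\ge1$ be integers with $T>n_0:=d+\lfloor\log_2E\rfloor$. Assume the following.*

- *(i) Raising all indices by one defines an isomorphism $\mathbb Q(z_0,y_1,\dots,z_{T-1})\to\mathbb Q(z_1,y_2,\dots,z_T)$.*
- *(ii) $(z_0,y_1,\dots,y_t)\perp_{z_t}(y_{t+1},\dots,y_T,z_T)$ for $0<t<T$.*
- *(iii) The tuple $z_0$ has at most $d$ entries. For $m\le d$, the algebraic closure of $F_m$ in $F_T$ has degree at most $E$ over $F_m$.*

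*Let $P\supseteq\mathbb Q(z_0)$ be a field with $P\perp_{z_0}F_T$, and let $P_0\subseteq P$ be a subfield. If $h\in P$ is algebraic over $P_0F_T$, then its minimal polynomial has coefficients in $P_0F_{n_0}$.*

*Proof.* The transcendence degree of $z_0$ over $F_j$ is at most $d$ and does not increase with $j$. Hence $z_0\perp_{F_m}y_{m+1}$ for some $m\le d$.

Suppose that $z_0\perp_{F_j}y_{j+1}$ and $j+2\le T$. By (i), $z_1\perp_{y_2,\dots,y_{j+1}}y_{j+2}$. By (ii) and (F1), $(z_0,y_1)\perp_{z_1,y_2,\dots,y_{j+1}}y_{j+2}$. Combining the two by (F1) gives
$$(z_0,y_1)\perp_{y_2,\dots,y_{j+1}}y_{j+2}.\tag{11}$$
In particular, $z_0\perp_{F_{j+1}}y_{j+2}$. By induction, (11) holds for all $j$ with $m\le j\le T-2$. Using (F1) again, we get $z_0\perp_{F_m}F_T$, and then
$$P\perp_{F_m}F_T,\qquad y_1\perp_{y_2,\dots,y_{m+1}}(y_2,\dots,y_T).\tag{12}$$

For $j\ge m$, let $Y_j$ be the algebraic closure of $F_m$ in $F_j$. These fields form an increasing chain, and every proper inclusion at least doubles the degree over $F_m$. By (iii), $Y_j=Y_{j+1}$ for some $j\le n_0$.

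We claim that $Y_j=Y_{j+1}$ implies $Y_{j+1}=Y_{j+2}$ whenever $j+2\le T$. Let $Y'$ be the image of $Y_j=Y_{j+1}$ under (i). Then
$$\mathbb Q(y_2,\dots,y_{m+1})\subseteq Y'\subseteq\mathbb Q(y_2,\dots,y_{j+1}),$$
and $Y'$ is algebraically closed in $F'=\mathbb Q(y_2,\dots,y_{j+2})$. By (12), $y_1\perp_{Y'}F'$. By (F2), $Y'(y_1)$ is algebraically closed in $F'(y_1)=F_{j+2}$. Since it contains $F_m$, we get $Y_{j+2}\subseteq Y'(y_1)\subseteq F_{j+1}$. This proves the claim.

It follows that $Y_T\subseteq F_{n_0}$. By (12) and (F2), $PY_T$ and $F_T$ are linearly disjoint over $Y_T$. Applying (F3) twice shows that $PF_{n_0}$ and $P_0F_T$ are linearly disjoint over $P_0F_{n_0}$. Now use (F4). ∎

To apply the lemma, we need a state of bounded size and invariance under time shifts. Put
$$U_t=(I-\Lambda_{t,t})^{-1},\qquad M_t=\Lambda_{t-1,t}U_t,\qquad\Gamma_t=U_{t-1}^T\Omega_{t-1,t}U_t .$$
By acyclicity, the entries of these matrices are polynomials. The vector of step $t$ satisfies $X_t=M_t^TX_{t-1}+U_t^T\varepsilon_t$, so for $t\ge2$
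$$\begin{aligned}\Sigma_{t',t}&=\Sigma_{t',t-1}M_t\qquad(t'\le t-2),\\ \Sigma_{t-1,t}&=\Sigma_{t-1,t-1}M_t+\Gamma_t,\\ \Sigma_{t,t}&=M_t^T\Sigma_{t-1,t-1}M_t+M_t^T\Gamma_t+\Gamma_t^TM_t+U_t^T\Omega_{t,t}U_t .\end{aligned}\tag{13}$$

Let $\rho_k$ be the substitution that sets $\theta_1,\dots,\theta_k,\Lambda_{k,k+1},\Omega_{k,k+1}$ to zero and lowers all other time indices by $k$. It maps $\Sigma_{t'+k,t+k}$ to $\Sigma_{t',t}$ and $U_{t+k}$ to $U_t$. Put $\tau=2w^2+1$ and $t_0=\tau+w+1$. For $t\ge t_0$, define
$$y_t=(\Sigma_{t,t},\Sigma_{t-1,t},\dots,\Sigma_{t-w-1,t}),\qquad z_t=(U_t,y_t).$$
The tuple $z_t$ has $d=(w+3)w^2$ entries.

**Lemma 12.**

1. *The field $\mathbb Q(U_\tau,\Sigma_{\tau,\tau},\theta_{\tau+1},\theta_{\tau+2},\dots)$ has an embedding into itself, the* shift*, that raises the time indices by one in $\theta_t$ for $t>\tau$, and in $U_t$ and $\Sigma_{t',t}$ for $t,t'\ge\tau$.*
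2. *If $t\ge t_0$ and $1\le a\le t-w-1$, then $K_{[a,t]}=K_{[a,t-1]}(y_t)$.*

*Proof.* 1. Let $\zeta_t=(U_t,\Sigma_{t,t})$. By (13), $\zeta_{t+1}=\Phi(\zeta_t,\theta_{t+1})$ for a polynomial map $\Phi$ that does not depend on $t$. The Zariski closure $\mathcal Z_t\subseteq\mathbb C^{2w^2}$ of the image of $\zeta_t$ is irreducible, and it determines $\mathcal Z_{t+1}$ through $\Phi$. The substitution $\rho_1$ shows that $\mathcal Z_t\subseteq\mathcal Z_{t+1}$. Proper inclusions raise the dimension, so $\mathcal Z_\tau=\mathcal Z_{\tau+1}$.

Thus $\zeta_\tau$ and $\zeta_{\tau+1}$ satisfy the same polynomial relations. The parameters after time $t$ are algebraically independent over $\mathbb Q(\zeta_t)$. So $\zeta_\tau\mapsto\zeta_{\tau+1}$ and $\theta_t\mapsto\theta_{t+1}$ define an embedding. By (13), it acts on the covariances as claimed.

2. Let $\mathcal R_t^j\subseteq L^w$ be the span of the rows of $\Sigma_{t-1,t},\dots,\Sigma_{t-j,t}$. For $t\ge\tau+j$, its dimension $r_j$ does not depend on $t$, by part 1. By (13),
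$$\mathcal R_{t+1}^{j+1}=\mathcal R_t^jM_{t+1}+\mathcal R^1_{t+1}.$$
So $r_j=r_{j+1}$ implies $r_{j+1}=r_{j+2}$. Since $0=r_0\le r_1\le\dots\le w$, we get $r_j=r_w$ for all $j\ge w$.

Substitution cannot raise a rank. Applying $\rho_k$ with large $k$ therefore gives $\dim\mathcal R_t^j\le r_j$ for all $j<t$. Hence $\mathcal R_t^{t-1}=\mathcal R_t^w$ whenever $t\ge\tau+w$.

Now let $a,t$ be as in the statement, and let $a\le t'\le t-2$. We have just shown that $\Sigma_{t',t-1}=\sum_{i=1}^wQ_i\,\Sigma_{t-1-i,t-1}$ for some matrices $Q_i$. This is a linear system over $K_{[a,t-1]}$, so the $Q_i$ can be chosen over that field. Multiplying by $M_t$ gives $\Sigma_{t',t}=\sum_iQ_i\,\Sigma_{t-1-i,t}$, whose entries lie in $K_{[a,t-1]}(y_t)$. The reverse inclusion is clear. ∎

Put $T_0=t_0+d$ and $E=(2wT_0)^{4w^2T_0}$. The next bound does not depend on the position $t$ of the window.

**Lemma 13.** *For $t\ge t_0$ and $m\le d$, the algebraic closure $Y$ of $F=\mathbb Q(y_{t+1},\dots,y_{t+m})$ in $L$ satisfies $[Y:F]\le E$.*

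*Proof.* First let $t=t_0$. Then $Y\subseteq L_0=\mathbb Q(\theta_1,\dots,\theta_{T_0})$. There are at most $4w^2T_0$ parameters in $L_0$. By (1), the generators of $F$ are polynomials of degree at most $2wT_0$ in them. Choose a transcendence basis $g$ of $F$ among these generators, and extend it by parameters $u$ to a transcendence basis of $L_0$. Bézout's inequality, applied to a general fiber of $(g,u)$, gives $[L_0:\mathbb Q(g,u)]\le E$. Hence $[Y:F]=[Y(u):F(u)]\le E$.

Now let $t=t_0+k$ with $k>0$. Setting variables to zero one at a time extends $\rho_k$ to a homomorphism $\mathcal O\to L$, where $\mathcal O$ is a valuation ring of $L$ and the kernel is its maximal ideal. On $\mathbb Q[y_{t+1},\dots,y_{t+m}]$, the map $\rho_k$ inverts the $k$-fold shift, so it is injective there. Hence $F\subseteq\mathcal O$. Valuation rings are integrally closed, so $Y\subseteq\mathcal O$ as well. Thus $\rho_k$ embeds the field $Y$ into the algebraic closure of $\rho_k(F)=\mathbb Q(y_{t_0+1},\dots,y_{t_0+m})$ in $L$, and the first case applies. ∎

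*Proof of Theorem 10.* Let $n_0=d+\lfloor\log_2E\rfloor$ and $N=n_0+t_0+w$. Then $N=O(w^5\log w)$. For $t\ge t_0$, put
$$L_t^-=\mathbb Q(\theta_1,\dots,\theta_t),\qquad L_t^+=\mathbb Q(z_t,\theta_{t+1},\theta_{t+2},\dots).$$
The later parameters are algebraically independent over $L_t^-$, so $L_t^-\perp_{z_t}L_t^+$.

Consider the sequence $z_{t_0},y_{t_0+1},z_{t_0+1},\dots$. The terms before $z_t$ lie in $L_t^-$, and by (13) the terms after $z_t$ lie in $L_t^+$. So every finite segment satisfies (ii) of Lemma 11. Lemma 12 gives (i), and Lemma 13 gives (iii). All three conditions also hold when the segment is read backward.

For part 1, assume $b>s'+N$ and put $c=\max(s',t_0)+w$. By Lemma 12, $K_{[a,t]}=K_{[a,c]}(y_{c+1},\dots,y_t)$ for all $t\ge c$. Apply Lemma 11 to $z_c,y_{c+1},\dots,y_b,z_b$, with $P=L_c^-$ and $P_0=K_{[a,c]}$. The minimal polynomial has coefficients in $K_{[a,c+n_0]}$, and $c+n_0\le s'+N$.

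For part 2, assume $N<a<s-N$, and let $F=\mathbb Q(y_a,\dots,y_{b'})$. The generators of $K_{[a,t]}$ occur among the $y$'s when $t\le a+w+1$. By Lemma 12 and induction on $t$, we get $K_{[a,b']}\subseteq F$. By part 1, $h$ is algebraic over $F$.

Apply Lemma 11 to the reversed segment $z_{s-1},y_{s-1},z_{s-2},\dots,y_a,z_{a-1}$, with $P=L^+_{s-1}$ and $P_0=\mathbb Q(y_s,\dots,y_{b'})$. The minimal polynomial of $h$ over $F$ has coefficients in
$$\mathbb Q(y_{s-n_0},\dots,y_{b'})\subseteq K_{[s-N,b']}\subseteq K_{[a,b']}\subseteq F .$$
It is therefore also the minimal polynomial over $K_{[a,b']}$, and by part 1 over $K_{[a,b]}$. ∎

## 6 Eventual Rational Identifiability is in PSPACE

If a process has been running for a long time, one wants a single formula that works at all times. We say that an edge $e$ has a *sliding formula* if there are an integer $j$ and a rational function $\Psi$ such that, for all sufficiently large $s$, $\lambda_{e,s}$ equals $\Psi$ applied to the covariances of the steps $s-j,\dots,s+j$.

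**Theorem 14.** *Given a periodic graph, an edge $e$, and $s$ in unary, each of the following questions is in $\forall\mathbb R$, and hence in $\mathsf{PSPACE}$.*

1. *Is $\lambda_{e,s}$ eventually rationally identifiable?*
2. *Does $e$ have a sliding formula?*

*Whether $\lambda_{e,s}$ is finitely identifiable from some number of steps can be decided in randomized polynomial time.*

*Proof.* By Theorem 10, the first question is equivalent to $\lambda_{e,s}\in K_{[1,s+N]}$. A sliding formula gives $\lambda_{e,s}\in K_{[s-N,s+N]}$ for large $s$, by part 2 of that theorem. By the shift, this is equivalent to $\lambda_{e,2N+1}\in K_{[N+1,3N+1]}$. Conversely, shifting a formula for $\lambda_{e,2N+1}$ gives a sliding formula.

In both cases we must decide whether $h\in\mathbb Q(g)$. Here $h$ and the entries of $g$ are polynomials in $p$ parameters, computed by circuits of polynomial size. Following the dimension method of [3], consider
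$$S=\{\theta\in\mathbb R^p:\ \exists\theta'\in\mathbb C^p\ \ g(\theta')=g(\theta),\ h(\theta')\ne h(\theta)\}.$$
If $h=P(g)/Q(g)$ with $Q(g)\ne0$, then $S$ lies in the zero set of $Q(g)$. If $h\notin\mathbb Q(g)$ and $\theta$ has algebraically independent coordinates, then some embedding of $\mathbb Q(\theta)$ into $\mathbb C$ fixes $g(\theta)$ and moves $h(\theta)$. So $S$ contains all such $\theta$. Therefore $h\notin\mathbb Q(g)$ iff $\dim S\ge p$.

Splitting complex numbers into real and imaginary parts describes $S$ by an existential formula of polynomial size. Deciding whether a set given by such a formula has at least a given dimension is in $\exists\mathbb R$, by a theorem of Koiran [11]; see also [3, Section 6].

For the last claim, we test whether $\lambda_{e,s}$ is algebraic over $K_{[1,s+N]}$. By the Jacobian criterion, $h$ is algebraic over $\mathbb Q(g)$ iff the Jacobians of $g$ and $(g,h)$ have the same rank. Their minors have polynomially bounded degree. Evaluation at a random integer point of polynomial bit length thus gives both ranks with high probability. ∎

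## 7 A note on graphical criteria

Foygel, Draisma and Drton [5] asked for a characterization of generic identifiability in terms of the graph. Criteria like theirs are built from reachability, systems of disjoint paths, and closure under a rule that marks nodes as solved. These ingredients can be expressed in monadic second-order logic (MSO), which quantifies over nodes, edges, and sets of nodes or edges. For single edges, no such criterion is sound and complete.

**Corollary 15.** *No MSO formula $\varphi(e)$ holds for exactly the generically identifiable edges of all finite acyclic mixed graphs.*

*Proof.* Suppose that $\varphi$ exists, and let $G$ and $e$ be as in Theorem 6. A set of nodes or edges of $G_T$ is encoded by one subset of $\{1,\dots,T\}$ for each node and edge of the repeating pattern. Incidence is definable from the order on time. So we can compute an MSO sentence that holds in $(\{1,\dots,T\},<)$ iff $T\ge2$ and $\varphi$ holds for the first copy of $e$ in $G_T$. Satisfiability of MSO sentences over finite linear orders is decidable [1]. By Theorem 6, this would decide the halting problem. ∎

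## 8 Conclusion

Generic and rational identifiability are both decidable on finite graphs, but they separate completely over time. If a rational formula for an effect exists, it appears within polynomially many steps. The time at which the real solution becomes unique can be as late as the halting time of a program.

Several questions remain. The exponent in $O(w^5\log w)$ is probably not optimal. Our negative results concern a single effect in graphs of large width, and we do not know whether they extend to identifying all effects at once. When the beginning of the process is observed, it is also open how the answer depends on $s$, and what the complexity is for $s$ given in binary.
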